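# Multiple Benefit Thresholds in Submodular Threshold Models: Polynomial-Time Benefit Estimation and Constant Ratios for Most Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Multiple Benefit Thresholds (MBT) problem asks, for each of several thresholds, for a cheapest seed set whose expected benefit reaches that threshold. Its existing algorithm is restricted to the Independent Cascade model, may fall short of the thresholds, and can need exponentially many samples when benefits are heterogeneous. We study MBT in every submodular threshold model whose local functions are given by value oracles. First, we give a fully polynomial randomized approximation scheme for the benefit function, and hence for arbitrarily small activation probabilities. Second, we give a randomized polynomial-time algorithm that meets every threshold in full and has a constant cost ratio at most thresholds. For every $s>1$, its cost is at most $s^{s/(s-1)}$ times the optimum, plus the largest cost of one node, for all but a fraction $1/(1+(s-1)e^s)+\epsilon$ of the thresholds in any range $(0,\Lambda]$. For example, the factor is $5.93$ for 99% of the thresholds. Unless NP = RP, this trade-off is optimal at every point, even for Independent Cascade with unit costs and benefits. For arbitrary costs, the additive term can be removed by adding $4$ to the factor and doubling the exceptional fraction.

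**Keywords:** social network; viral marketing; rare-event estimation; submodular cover; approximation algorithm

**MSC:** 68W25; 68W20; 90C27

## 1. Introduction

In viral marketing, a company pays a few users to adopt a product and relies on word of mouth to reach the others. Kempe et al. [1] described this process by the Independent Cascade (IC) and Linear Threshold (LT) models, and by the submodular threshold model, which contains both. Users differ in what they charge and in what they are worth, and a company seldom knows its target in advance. Pham et al. [2] therefore introduced the Multiple Benefit Thresholds (MBT) problem: given $T_1,\dots,T_k$, find for each $i$ a cheapest seed set of expected benefit at least $T_i$. They proposed the ESSM algorithm for IC and asked whether its guarantees extend to other diffusion models.

Our goal is to find out how well MBT can be solved in polynomial time when the thresholds must actually be reached. There are two obstacles.

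The first is the benefit function. ESSM draws a number of samples proportional to $\Gamma/T_i$, where $\Gamma$ is the total benefit of all users. This ratio can be exponential in the input length. For instance, a valuable customer may be too expensive to recruit and be reached only by rare cascades, which nevertheless supply most of the expected benefit.

The second is seed selection. At a worst-case threshold, MBT is as hard as set cover, and known constant ratios give up part of the benefit. However, MBT concerns many thresholds of one network, and this raises a different question: how many of them can be hard at once?

The contributions are as follows. For $s>1$, put
$$
\lambda_s=s^{s/(s-1)},\qquad \beta_s=\frac1{1+(s-1)e^s}. \tag{1}
$$

- In every submodular threshold model given by value oracles, the benefit function has a fully polynomial randomized approximation scheme (FPRAS), for arbitrary nonnegative benefits (Theorem 1).
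- In the same models, a randomized polynomial-time algorithm meets all thresholds. It pays at most $\lambda_s$ times the optimum plus the largest node cost, outside a fraction $\beta_s+\epsilon$ of any range $(0,\Lambda]$. It pays at most $\lambda_s+4$ times the optimum outside a fraction $2\beta_s+\epsilon$ (Theorem 2).
- Unless NP = RP, the curve $(\lambda_s,\beta_s)$ cannot be improved anywhere, even under IC with unit costs and benefits (Theorem 3).

**Organization.** Section 2 discusses earlier work. Section 3 gives the model, the algorithms and their analysis. Section 4 proves the lower bound and discusses the results, and Section 5 concludes.

## 2. Related Works

**Diffusion models and benefit estimation.** Mossel and Roch [3] proved that the expected spread is submodular in every submodular threshold model. Computing it exactly is #P-hard already under IC [4]. Reverse sampling [5] and its benefit-weighted version [6], which ESSM uses, need on the order of $\Gamma/\mathbb B(S)$ samples to estimate a benefit $\mathbb B(S)$ with relative error.

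Under IC, the activation probability of one node is a two-terminal reliability. An FPRAS for this classical problem was given for acyclic graphs by Feng and Guo [7] and recently for all graphs by Feng, Fu and Guo [8]. The latter result implies the IC case of Theorem 1 and is the closest earlier work. A general submodular threshold model has neither independent edges nor a live-edge representation, and we know of no earlier FPRAS for it. Our estimator uses splitting [9,10]. Its weights are learned along a sequence of slowly changing instances, as in the algorithm of Jerrum, Sinclair and Vigoda for the permanent [11].

**Influence Threshold.** Building on Wolsey's greedy analysis [12], Goyal et al. [13] and Han et al. [14] reach benefit $(1-\alpha)T$ with cost ratio $O(\log(1/\alpha))$. For unit costs and benefits, Zhang et al. [15] and Han et al. [14] reach $T$ itself with ratio about $\ln(nT/(n-T))$. Han et al. note that no corresponding guarantee was known for general costs. In the worst case, a logarithmic ratio is unavoidable under standard complexity assumptions [16].

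**Many targets on one instance.** Rubinstein and Zhao [17] study submodular maximization with a random budget and prove that greedy is optimal for every budget distribution. We borrow their viewpoint. Our lower bound combines disjoint copies of Feige's instances, as in their work and in work on min-sum set cover and its $\ell_p$ versions [18,19]. Those papers bound averages or norms. We determine every quantile of the cost ratio, each threshold being compared with its own optimum.

## 3. Methodology

Table 1 lists the main notation.

**Table 1.** Table of symbols.

| Notation | Description |
|---|---|
| $V$, $n$ | The set of nodes and its size |
| $c(v)$, $b(v)$ | The cost and benefit of $v$, extended additively to sets |
| $c_{\min}$, $c_{\max}$ | The smallest and largest node costs |
| $\Gamma$ | The total benefit $b(V)>0$ |
| $R(S)$ | The final active set for the seed set $S$ |
| $\mathbb B(S)$, $\hat{\mathbb B}(S)$ | The expected benefit and its estimate |
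| $\mathrm{OPT}(T)$ | The least cost of a set $S$ with $\mathbb B(S)\ge T$ |

### 3.1. Submodular Threshold Model

Each node $v$ has a monotone submodular function $f_v:2^{V\setminus\{v\}}\to[0,1]$ with $f_v(\emptyset)=0$. It also has a *resistance* $\theta_v$, drawn independently and uniformly from $(0,1]$. Initially the seeds are active. If $A$ is the current active set, an inactive node $v$ becomes active when $f_v(A)\ge\theta_v$. The final set $R(S)$ does not depend on the order of activations. It grows when $S$ grows or the resistances decrease.

IC is the case $f_v(A)=1-\prod_{u\in A}(1-p(u,v))$, and LT is the case of additive $f_v$. Triggering models are also included [1].

Each node has a cost $c(v)>0$ and a benefit $b(v)\ge0$, and $\mathbb B(S)=\mathbb E[b(R(S))]$. The functions $f_v$ are given by value oracles. Their values, the costs and the benefits are rationals of at most $\ell$ bits.

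The theorem of Mossel and Roch [3] states that $S\mapsto\mathbb E[\omega(R(S))]$ is monotone and submodular whenever $\omega$ is nonnegative, monotone and submodular. In particular, $\mathbb B$ is monotone and submodular.

### 3.2. Problem Definition

**Definition 1 (MBT).** *Given thresholds $T_1,\dots,T_k\in(0,\Gamma]$, find for each $i$ a set $S$ of least cost with $\mathbb B(S)\ge T_i$.*

Our algorithm does not need to know the thresholds. It computes a short list of seed sets, from which a solution $S_T$ can be read for every real $T\in(0,\Gamma]$. Sets of thresholds are measured by Lebesgue measure.

### 3.3. The Proposed Algorithm

The algorithm combines an estimator of $\mathbb B$ that has relative error with a greedy rule that tolerates this error.

#### 3.3.1. Benefit Sampling

Add a node $z$ that influences nobody and has $f_z(A)=b(A)/\Gamma$. Then $\mathbb B(S)=\Gamma\cdot\Pr[z\in R(S)]$. It therefore suffices to estimate
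$$h(S)=\Pr[z\in R(S)]$$
for an arbitrary target $z$ in an arbitrary submodular threshold model on $N=n+1$ nodes. We write $h(v)$ for $h(\{v\})$.

**Lemma 1.** *For every set $S$ and node $v$,*
$$h(S)\le\sum_{u\in S}h(u)\qquad\text{and}\qquad \Pr[v\in R(S)]\,h(v)\le h(S).$$

**Proof.** By [3], $h$ is submodular, and $h(\emptyset)=0$. This gives the first inequality. The events $\{v\in R(S)\}$ and $\{z\in R(\{v\})\}$ are decreasing in the resistances, and together they imply $z\in R(S)$. By Harris's inequality [20], two decreasing events of independent variables are nonnegatively correlated. This gives the second. □

**Definition 2 (Guide).** *A $K$-guide assigns to each node a weight $w_v\in[0,1]$ with $h(v)\le w_v\le Kh(v)$.*

Suppose for now that a $K$-guide is known, and put $w(S)=\sum_{v\in S}w_v$. If $z\in S$ then $h(S)=1$, and if $w(S)=0$ then $h(S)=0$. Otherwise, order the nodes outside $S$ as $v_1,\dots,v_m$ by nondecreasing weight. Since $w_z=1$, we may take $v_m=z$. Write $f_j,\theta_j,w_j$ for the data of $v_j$.

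We reveal the resistances in this order. For $0\le i<m$, let $A_i$ be the outcome of the cascade from $S$ when only $v_1,\dots,v_i$ are allowed to become active. Define
$$
H_i=\Pr[z\in R(S)\mid\theta_1,\dots,\theta_i],\qquad U_i=w(S)+\sum_{j>i}f_j(A_i)\,w_j .
$$
Both are functions of $(\theta_1,\dots,\theta_i)$. The number $U_i$ is positive and can be computed with $O(N^2)$ oracle calls. We have $H_0=h(S)$ and $H_{m-1}=f_z(A_{m-1})$. The key fact is that $U_i$ controls $H_i$ pointwise and is small on average.

**Lemma 2.** *For $0\le i<m$, we have $H_i\le NU_i$ and $\mathbb E[U_i]\le KN\,h(S)$. Moreover, $U_0\ge h(S)$.*

**Proof.** Fix $\theta_1,\dots,\theta_i$. If $z\in R(S)$, the cascade does not stop at $A_i$. Hence, for some $j>i$, both of the following events occur:
$$
\theta_j\le f_j(A_i),\qquad z\in R(S\cup\{v_1,\dots,v_i,v_j\}).
$$
The resistances of seeds are irrelevant, so the second event is independent of $\theta_1,\dots,\theta_i,\theta_j$. By Lemma 1 and the choice of order, its probability is at most $w(S)+(i+1)w_j$. Therefore
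$$
H_i\le\sum_{j>i}f_j(A_i)\bigl(w(S)+Nw_j\bigr)\le NU_i .
$$
Next, for $j>i$,
$$\mathbb E[f_j(A_i)]=\Pr[\theta_j\le f_j(A_i)]\le\Pr[v_j\in R(S)].$$
Thus $\mathbb E[U_i]\le K\sum_v\Pr[v\in R(S)]\,h(v)\le KN\,h(S)$ by Lemma 1. Finally, $U_0\ge w(S)\ge h(S)$. □

Algorithm 1 keeps a population of partial resistance vectors, called particles, and replicates them in proportion to $U_i$. It uses the following observation. Given $\theta_1,\dots,\theta_i$, the set $A_{i+1}$ depends on $\theta_{i+1}$ only through whether $\theta_{i+1}\le f_{i+1}(A_i)$. The same is then true of $U_{i+1}$.

---
**Algorithm 1:** Guided benefit sampling.

**Input:** A seed set $S$ and a $K$-guide. **Output:** An estimate $Z$ of $h(S)$.

1. Generation $0$ consists of one particle, the empty vector.
2. For $i=0,\dots,m-2$, for each particle $x$ of generation $i$, and for each nonempty interval $I$ among $(0,f_{i+1}(A_i(x))]$ and $(f_{i+1}(A_i(x)),1]$, do independently:
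   - Let $u$ be the value of $U_{i+1}(x,\theta)$ for $\theta\in I$.
   - Round $|I|\,u/U_i(x)$ up or down at random to an integer $\nu$, preserving the mean.
   - Add $\nu$ children $(x,\theta)$ to generation $i+1$, each with its own uniform $\theta\in I$.
3. Return $Z=U_0\sum_x f_z(A_{m-1}(x))/U_{m-1}(x)$, summed over generation $m-1$.
---

The resistances are only compared with rationals, so their random digits can be generated on demand.

**Lemma 3.** *We have $\mathbb E[Z]=h(S)$ and $\mathrm{Var}(Z)\le KN^3h(S)^2$. The expected number of particles is at most $KN^2$.*

**Proof.** For every nonnegative function $F$ of $(\theta_1,\dots,\theta_{i+1})$, the branching rule gives
$$
\mathbb E\Bigl[\sum_{y\text{ child of }x}\frac{F(y)}{U_{i+1}(y)}\Bigm| x\Bigr]=\frac1{U_i(x)}\int_0^1F(x,\theta)\,d\theta. \tag{2}
$$
Iterating (2) shows that generation $i$ has expected size $\mathbb E[U_i]/U_0$. This is at most $KN$ by Lemma 2.

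Let $Z_i=U_0\sum_xH_i(x)/U_i(x)$, summed over generation $i$. By (2), this is a martingale, with $Z_0=h(S)$ and $Z_{m-1}=Z$.

Consider the children arising from one pair $(x,I)$. Their values $H_{i+1}/U_{i+1}$ are independent copies of a variable $W\in[0,N]$, and their number satisfies $\mathrm{Var}(\nu)\le\mathbb E[\nu]$. The variance of their sum is
$$
\mathbb E[\nu]\,\mathrm{Var}(W)+\mathrm{Var}(\nu)\,\mathbb E[W]^2\le\mathbb E[\nu]\,\mathbb E[W^2]\le N\,\mathbb E[\nu]\,\mathbb E[W].
$$
Different pairs are conditionally independent, so the conditional variance of $Z_{i+1}$ is at most $NU_0Z_i$. Summing over $i$ gives
$$\mathrm{Var}(Z)\le N^2U_0\,h(S)\le KN^3h(S)^2. \qquad □$$

**Theorem 1.** *For every submodular threshold model, seed set $S$ and $\xi,\delta\in(0,1)$, one can compute in time polynomial in $n$, $\ell$, $1/\xi$ and $\log(1/\delta)$ a number $\hat{\mathbb B}(S)$ such that*
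$$\Pr\bigl[(1-\xi)\mathbb B(S)\le\hat{\mathbb B}(S)\le\mathbb B(S)\bigr]\ge1-\delta .$$

**Proof.** *Estimation with a guide.* Average a batch of $\lceil8KN^3/\xi^2\rceil$ runs of Algorithm 1. Abort the batch, returning $0$, if it would create more than $8KN^2$ particles per run on average. By Lemma 3 and the inequalities of Chebyshev and Markov, the result lies in $(1\pm\xi)h(S)$ with probability at least $3/4$. The median of $O(\log(2/\delta))$ batches fails with probability at most $\delta$. Using accuracy $\xi/2$ and dividing by $1+\xi/2$ makes the error one-sided. It remains to compute a guide with constant $K$.

*A sequence of models.* For $\gamma\in(0,1]$, let
$$f_v^\gamma(A)=(1-\gamma)f_v(A)+\gamma\,\mathbf 1[A\ne\emptyset].$$
This is again a submodular threshold model. Denote its target probabilities by $h^\gamma$. Since $h^1(v)=1$ for all $v$, a guide for $\gamma=1$ is known.

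Put $\rho=1-1/N$. Then $\rho f_v^\gamma\le f_v^{\rho\gamma}\le f_v^\gamma$. All resistances are at most $\rho$ with probability $\rho^N\ge1/4$. Conditioned on this event, the variables $\theta_v/\rho$ are independent and uniform. Hence
$$h^\gamma(v)/4\le h^{\rho\gamma}(v)\le h^\gamma(v).$$
A $2$-guide for $\gamma$ is thus an $8$-guide for $\rho\gamma$. Use it to estimate every $h^{\rho\gamma}(v)$ within a factor $1\pm1/3$. Multiplying these estimates by $3/2$ and truncating at $1$ gives a $2$-guide for $\rho\gamma$.

*The last step.* Draw an arc $u\to v$ when $f_v(\{u\})>0$, and let $\mu$ be the least such value. By subadditivity of $f_v$, a node can be activated only after one of its in-neighbors. Thus $h(v)=0$ if there is no path from $v$ to $z$. If there is a path, then $h(v)\ge\mu^N$.

After $O(N^2\log(2/\mu))$ steps we have $\gamma\le\mu^N/N$. Since $f_v\le f_v^\gamma\le f_v+\gamma$, coupling each $\theta_v$ with $\theta_v-\gamma$ modulo $1$ shows that
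$$h(v)\le h^\gamma(v)\le h(v)+N\gamma.$$
The right side is at most $2h(v)$ whenever $h(v)>0$. Setting the weights of nodes with no path to $z$ to zero therefore gives a $4$-guide for the original model.

The number of estimates is polynomial, so a union bound completes the proof. □

#### 3.3.2. Seed Selection

Algorithm 2 runs the cost-benefit greedy rule once for each cap on the node cost. It works with upper estimates of the marginal gains and labels each prefix with a lower bound on its benefit.

---
**Algorithm 2:** Seed sets for all thresholds.

**Input:** A model, costs, benefits and $\epsilon,\delta\in(0,1)$. **Output:** A labeled list of seed sets.

1. Put $\xi=\epsilon/(4n^3)$. Compute all estimates below by Theorem 1, with total failure probability at most $\delta$. Record $V$ with label $\Gamma$.
2. For each distinct node cost $C$, put $V_C=\{v:c(v)\le C\}$, $S=\emptyset$ and $g=0$, and repeat:
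   - For $v\in V_C\setminus S$, compute $d_v=\hat{\mathbb B}(S\cup\{v\})/(1-\xi)-\hat{\mathbb B}(S)$.
   - If no $d_v$ is positive, end this run. Otherwise choose $v$ maximizing $d_v/c(v)$.
   - Add $v$ to $S$, add $d_v$ to $g$, and record $S$ with label $g/(1+3n\xi)$.
3. For a threshold $T$, let $S_T$ be a cheapest recorded set with label at least $T$.
---

The analysis rests on the next lemma. In its application, $P(g)$ is the price per unit of benefit that greedy pays at benefit level $g$. Then $X(T)$ is the amount paid up to level $T$, and $Y(T)$ is a lower bound on the optimum. The second step of the proof is a rising-sun argument in the sense of Riesz [21].

**Lemma 4.** *Let $P$ be a positive right-continuous step function on $[0,\Lambda)$ with finitely many pieces. Put*
$$X(T)=\int_0^TP(g)\,dg,\qquad Y(T)=\max_{0\le g<\Lambda}P(g)(T-g).$$
*For every $s>1$, the set $\{T\in(0,\Lambda]:X(T)>\lambda_sY(T)\}$ has measure at most $\beta_s\Lambda$.*

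**Proof.** Write $\lambda=\lambda_s$ and $\beta=\beta_s$. On $[0,\Lambda]$, the function $Y$ is convex and piecewise linear, with $Y(0)=0$. Its right derivative $\pi$ is positive and nondecreasing.

*Step 1: a bound on $X$.* For $p,a>0$, define
$$
\varphi_p(a)=\max_{\tau\ge0}\bigl[p(1-e^{-\tau})-a\tau\bigr]=
\begin{cases}p-a-a\ln(p/a),&a\le p,\\0,&a>p,\end{cases}
$$
$$
J(p)=\int_0^\Lambda\varphi_p(\pi(t))\,dt. \tag{3}
$$
The function $J$ vanishes for small $p$. Its derivative is continuous and nondecreasing:
$$
J'(p)=\int_0^\Lambda\bigl(1-\pi(t)/p\bigr)_+\,dt=\max_{0\le t\le\Lambda}\bigl(t-Y(t)/p\bigr).
$$
If $g<J'(p)$, some $t>g$ satisfies $p(t-g)>Y(t)\ge P(g)(t-g)$, so $P(g)<p$. Hence $\{g<T:P(g)\ge p\}$ has measure at most $(T-J'(p))_+$. Integrating over $p$ gives
$$
X(T)\le\sup_{p>0}\,\bigl(pT-J(p)\bigr). \tag{4}
$$

*Step 2: a large set of thresholds.* Let
$$\psi(x)=1-e^{-x}+\frac{xe^{-x}}{s-1}.$$
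Since $\psi'(x)=e^{-x}(s-x)/(s-1)$, $\psi(0)=0$ and $\psi(\infty)=1$, the value $\psi(x)$ has the sign of $x$. Its maximum is $\psi(s)=1/(1-\beta)$.

For $0<T\le\Lambda$, define the continuous function $p_T$ by
$$\ln p_T=s+\frac1{Y(T)}\int_0^T\pi(t)\ln\pi(t)\,dt.$$
Then
$$
\Psi(T,p):=\int_0^T\psi\Bigl(\ln\frac p{\pi(t)}\Bigr)dt=T+\frac{Y(T)}{(s-1)p}\Bigl(1+\ln\frac p{p_T}\Bigr). \tag{5}
$$
The maximum over $p$ is attained at $p_T$ and equals
$$M(T)=T+\frac{Y(T)}{(s-1)p_T}.$$
With $M(0)=0$, the function $M$ is continuous, and $M(\Lambda)>\Lambda$. The bound on $\psi$ gives
$$
M(T')-M(T)\le\frac{T'-T}{1-\beta}\qquad(T\le T'). \tag{6}
$$

Call $T\in(0,\Lambda)$ a *contact point* if $M(T)\le\Lambda$ and $M(T')\ge M(T)$ for all $T'\in[T,\Lambda]$. For each $L\in(0,\Lambda]$, the largest $T$ with $M(T)\le L$ is a contact point with $M(T)=L$. Thus $M$ maps the set of contact points onto $(0,\Lambda]$. On that set $M$ is nondecreasing, so by (6) it is Lipschitz with constant $1/(1-\beta)$. The contact points therefore have measure at least $(1-\beta)\Lambda$.

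*Step 3: the ratio at a contact point.* Fix a contact point $T$, and put $L=M(T)$ and $y=Y(T)$. By (4), it suffices to prove $pT-J(p)\le\lambda y$ for all $p$.

First, $p_T\ge\pi(T)$. Otherwise, for $T'$ slightly larger than $T$, we would have $p_{T'}<\pi(t)$ throughout $[T,T']$. This would give the contradiction
$$M(T')=\Psi(T',p_{T'})<\Psi(T,p_{T'})\le M(T).$$

For $p\ge\pi(T)$, restricting the integral (3) to $[0,T]$ gives
$$pT-J(p)\le y\bigl(s+1+\ln(p/p_T)\bigr).$$
For $p\le\pi(T)$ we have $J'(p)\le T$, so $pT-J(p)$ is nondecreasing there. Consequently,
$$
pT-J(p)\le(s+1)y\qquad(p\le p_T). \tag{7}
$$

Now let $p\ge p_T$. From (3) and the sign of $\psi$,
$$
\frac{sJ'(p)-J(p)/p}{s-1}=\int_{\{t:\,\pi(t)\le p\}}\psi\Bigl(\ln\frac p{\pi(t)}\Bigr)dt\ \ge\ \Psi(T',p)\qquad\text{for all }T'\in(0,\Lambda].
$$
If $p\le p_\Lambda$, continuity gives $T'\in[T,\Lambda]$ with $p_{T'}=p$, and then $\Psi(T',p)=M(T')\ge L$. If $p>p_\Lambda$, then $\Psi(\Lambda,p)\ge\Lambda\ge L$ by (5). In both cases the left side is at least $L$.

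In terms of $D(p)=pL-J(p)$, this says $spD'(p)\le D(p)$. Hence $D(p)p^{-1/s}$ is nonincreasing for $p\ge p_T$. Since $p_T(L-T)=y/(s-1)$, inequality (7) gives $D(p_T)\le s^2y/(s-1)$. For $p=rp_T$ with $r\ge1$, we obtain
$$
pT-J(p)=D(p)-p(L-T)\le\frac{s^2r^{1/s}-r}{s-1}\,y .
$$
The last fraction is largest at $r=\lambda$, where it equals $\lambda$. At $r=1$ it equals $s+1$, so the bound in (7) is also at most $\lambda y$. □

**Theorem 2.** *For every submodular threshold model, Algorithm 2 runs in time polynomial in $n$, $\ell$, $1/\epsilon$ and $\log(1/\delta)$. With probability at least $1-\delta$, the following hold simultaneously for all $s>1$ and $\Lambda\in(0,\Gamma]$.*

*(a) $\mathbb B(S_T)\ge T$ for every $T\in(0,\Gamma]$.*

*(b) $c(S_T)\le\lambda_s\,\mathrm{OPT}(T)+c_{\max}$ for all $T\in(0,\Lambda]$ outside a set of measure at most $(\beta_s+\epsilon)\Lambda$.*

*(c) $c(S_T)\le(\lambda_s+4)\,\mathrm{OPT}(T)$ for all $T\in(0,\Lambda]$ outside a set of measure at most $(2\beta_s+\epsilon)\Lambda$.*

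**Proof.** The algorithm makes $O(n^3)$ estimates, which gives the running time. Assume that all of them are accurate. Then
$$
0\le d_v-\bigl(\mathbb B(S\cup\{v\})-\mathbb B(S)\bigr)\le3\xi\,\mathbb B(S\cup\{v\}). \tag{8}
$$

For every real $C\ge c_{\min}$, the set $V_C$ is the ground set of one of the runs. Let $Q_i$ and $g_i$ be the values of $S$ and $g$ after $i$ steps of that run. Summing (8) gives
$$
\mathbb B(Q_i)\le g_i\le(1+3n\xi)\,\mathbb B(Q_i). \tag{9}
$$
When the run ends, all remaining marginal gains are zero. By submodularity, the final $g_i$ is at least $\mathbb B(V_C)$.

On $[g_{i-1},g_i)$, let $P_C$ equal $c(v)/d_v$ for the node $v$ chosen in step $i$. Put $X_C(T)=\int_0^TP_C$, so that $X_C(g_i)=c(Q_i)$. Suppose that $T$ has an optimal solution $O\subseteq V_C$. For $g\in[g_{i-1},g_i)$, submodularity, (8) and (9) give
$$
T-g\le\mathbb B(O)-\mathbb B(Q_{i-1})\le\sum_{v\in O\setminus Q_{i-1}}d_v\le\frac{\mathrm{OPT}(T)}{P_C(g)}. \tag{10}
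$$

Let $E$ be the union, over all runs, of the at most $n^2$ intervals $(g_i/(1+3n\xi),\,g_i]$. It meets $(0,\Lambda]$ in measure at most $3n^3\xi\Lambda\le\epsilon\Lambda$. If $T\notin E$ and $T\in(g_{i-1},g_i]$, then the label of $Q_i$ is at least $T$. Hence
$$
c(S_T)\le X_C(T)+C\qquad\bigl(T\notin E,\ T\le\mathbb B(V_C)\bigr). \tag{11}
$$

**Proof of (a).** By (9), no label exceeds the benefit of its set.

**Proof of (b).** Take $C=c_{\max}$ and apply Lemma 4 to $P_C$ on $[0,\Lambda)$. By (10), $Y(T)\le\mathrm{OPT}(T)$. The claim follows from (11).

**Proof of (c).** For $x\ge0$, let
$$\Lambda_x=\min\Bigl\{\Lambda,\ \max_{c(S)\le x}\mathbb B(S)\Bigr\}.$$
For $T\in(0,\Lambda]$, the conditions $T\le\Lambda_x$ and $\mathrm{OPT}(T)\le x$ are equivalent. Fix $C$ with $\Lambda_C>0$, and put
$$
a_C=\frac1C\int_0^C\Lambda_x\,dx=\Lambda_C-\frac1C\int_0^{\Lambda_C}\mathrm{OPT}(t)\,dt .
$$

We claim that $X_C(a_C)\le C$. This is clear if $X_C(\Lambda_C)\le C$. Otherwise, let $g(x)$ be the inverse of $X_C$ for $0\le x\le C$. Applying (10) with $T=\Lambda_x$ gives $\Lambda_x\le g(x)+xg'(x)$ for almost all $x$. Integration yields $Ca_C\le Cg(C)$, which proves the claim.

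Apply Lemma 4 to $P_C(a_C+\cdot)$ on $[0,\Lambda_C-a_C)$, and use (10) again. We get
$$
X_C(T)\le C+\lambda_s\,\mathrm{OPT}(T) \tag{12}
$$
for all $T\in(0,\Lambda_C]$ outside a set of measure at most $\beta_s(\Lambda_C-a_C)$.

Let $C$ range over $2^jc_{\min}$, $j\ge0$. The total exceptional measure is at most
$$
\beta_s\int_0^\Lambda\ \sum_{C\ge\mathrm{OPT}(t)}\frac{\mathrm{OPT}(t)}C\,dt\le2\beta_s\Lambda .
$$
For any other $T\notin E$, take the least such $C$ with $C\ge\mathrm{OPT}(T)$. Then $C\le2\,\mathrm{OPT}(T)$, and (11) and (12) give $c(S_T)\le(\lambda_s+4)\mathrm{OPT}(T)$. □

As $s\to\infty$, both $\lambda_s$ and $\ln(1/\beta_s)$ equal $s+\ln s+o(1)$. Theorem 2 therefore also gives a bicriteria guarantee at every threshold, in every submodular threshold model.

**Corollary 1.** *On the success event of Theorem 2, for every $T\in(0,\Gamma]$ and $\alpha\in[2\epsilon,1)$, the set $S_{(1-\alpha)T}$ has benefit at least $(1-\alpha)T$ and cost at most $(\ln(1/\alpha)+O(1))\,\mathrm{OPT}(T)$.*

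**Proof.** Choose $s$ with $\beta_s=\alpha/5$ and take $\Lambda=T$. Since $2\beta_s+\epsilon<\alpha$, part (c) holds at some $T'\in[(1-\alpha)T,T]$. Both $c(S_t)$ and $\mathrm{OPT}(t)$ are nondecreasing in $t$, which gives the claim. □

## 4. Hardness and Discussion

### 4.1. A Matching Lower Bound

We use the following form of Feige's theorem [16], given by Feige, Lovász and Tetali [18].

**Lemma 5 ([16,18]).** *For all constants $c_0,\zeta>0$, it is NP-hard to distinguish the following cases for a set system and an integer $\kappa$.*

- *YES: some $\kappa$ sets cover the universe.*
- *NO: for every $j\le c_0\kappa$, any $j$ sets cover at most a fraction $1-(1-1/\kappa)^j+\zeta$ of it.*

**Theorem 3.** *Fix $s>1$ and $0<\eta<\beta_s$. Suppose that a polynomial-time algorithm, on every IC network with unit costs and benefits, outputs a list containing a set $S$ with*
$$\mathbb B(S)\ge T\qquad\text{and}\qquad|S|\le(\lambda_s-\eta)\,\mathrm{OPT}(T)+1$$
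*for at least one $T\in[(1-\beta_s)n,(1-\eta)n]$. Then P = NP. If the algorithm is randomized and succeeds with probability at least $2/3$, then NP = RP.*

**Proof.** Write $\lambda=\lambda_s$ and $\beta=\beta_s$, and note that $1-\beta=(s-1)\beta e^s$.

*The extremal cost curve.* Define
$$
Y(t)=\begin{cases}t,&0\le t\le1-\beta,\\[2pt](1-\beta)\bigl(\beta/(1-t)\bigr)^{1/(s-1)},&1-\beta\le t<1.\end{cases}
$$
Its right derivative $\pi(t)$ equals $1$ for $t<1-\beta$. For $t\ge1-\beta$,
$$\pi(t)=\frac{Y(t)}{(s-1)(1-t)}=e^s\Bigl(\frac\beta{1-t}\Bigr)^{s/(s-1)}.$$

Define $J$ by (3) with $\Lambda=1$. Then $J(e^s)=(1-\beta)(e^s-1-s)$. For $p=\pi(t)\ge e^s$, we have $J'(p)=t-Y(t)/p=1-s(1-t)$. Integration gives
$$p-J(p)=s^2\beta e^s(p/e^s)^{1/s}\qquad(p\ge e^s).$$
At $p=\lambda\pi(t)$, the right side is $s\lambda Y(t)/(s-1)$, while $p(1-t)=\lambda Y(t)/(s-1)$. Therefore
$$
pt-J(p)=\lambda Y(t)\qquad\text{for }t\ge1-\beta\text{ and }p=\lambda\pi(t). \tag{13}
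$$

*The network.* Put $\bar p=\lambda\pi(1-\eta)$ and $\bar\pi=\min\{\pi,\bar p\}$, with $\bar\pi(1)=\bar p$. Let $q$ be a sufficiently large integer depending only on $s$ and $\eta$. Take an instance of Lemma 5 with $\zeta=1/(2q)$ and $c_0=\lceil\ln(1/\zeta)\rceil$. We may assume $\kappa\ge1/\zeta$, since otherwise exhaustive search decides it.

Call a subfamily *ordinary* if it has more than $c_0\kappa$ members or obeys the NO bound. Since $(1-1/\kappa)^j\ge e^{-j/\kappa}-1/\kappa$, an ordinary subfamily of $\tau\kappa$ sets covers at most a fraction $1-e^{-\tau}+2\zeta$ of the universe.

The network has $q$ blocks. Block $i$ consists of $a_i=\lceil q\bar\pi(i/q)\rceil$ disjoint copies of the set system. Each copy has one node per set and $\Delta/a_i$ leaves per element, where $\Delta$ is a common multiple of the $a_i$. All blocks thus have equally many leaves. A set node has an edge of probability $1-\zeta$ to each leaf of each of its elements.

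Choose $\Delta$ polynomially large, so that the number of set nodes plus $\kappa q^2(\lambda\bar p+1)$ is at most $\zeta n$. Write $x(S)=|S|/(\kappa q^2)$.

*The optimum in the YES case.* Let $t\in[1-\beta,1-\eta]$. Seed a cover in every copy in the first $\lceil qt\rceil+1\le q$ blocks. The benefit is at least $(1-\zeta)^2(t+1/q)n\ge tn$. Comparing the sum of the $a_i$ with the integral of the monotone function $\bar\pi$ gives
$$\frac{\mathrm{OPT}(tn)}{\kappa q^2}\le Y(t)+\frac{4\bar p}q.$$
The assumed algorithm therefore finds, for some such $t$, a set $S$ with $\mathbb B(S)\ge tn$ and
$$
x(S)\le(\lambda-\eta)Y(t)+O(1/q). \tag{14}
$$
The hidden constant depends only on $s$ and $\eta$. In particular, $x(S)\le\lambda\bar p+1$, so set nodes and seeded leaves contribute at most $\zeta n$ to $\mathbb B(S)$.

*The set $S$ certifies the YES case.* Suppose that $S$ selects an ordinary subfamily in every copy. Consider a copy in block $i$ with $\tau\kappa$ seeded set nodes. These nodes contribute $\tau/q^2$ to $x(S)$. The unseeded leaves of the copy contribute at most $(1-e^{-\tau}+2\zeta)/(qa_i)$ to $\mathbb B(S)/n$. Summing over copies gives, for $p\le\bar p$,
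$$
p\,\frac{\mathbb B(S)}n-x(S)\le\frac1q\sum_{i=1}^q\varphi_p(a_i/q)+3\zeta p\le J(p)+3\zeta\bar p .
$$
The last step uses that $\varphi_p$ is nonincreasing and vanishes on $[\bar p,\infty)$, and that $a_i/q\ge\bar\pi$ on $[(i-1)/q,i/q]$.

Taking $p=\lambda\pi(t)$ and using (13) yields $x(S)\ge\lambda Y(t)-3\zeta\bar p$. Since $Y(t)\ge1-\beta$, this contradicts (14) for large $q$.

Hence, in the YES case, some listed set selects a subfamily that is not ordinary. This can be checked in polynomial time and is impossible in the NO case. □

### 4.2. Discussion

As $s$ grows, $\lambda_s$ increases continuously from $e$ to $\infty$, and $\beta_s$ decreases continuously from $1$ to $0$. Theorems 2(b) and 3 thus determine, up to the cost of one seed and assuming NP $\ne$ RP, the infimum of the achievable ratios for every exceptional fraction. Table 2 gives some values.

**Table 2.** The optimal trade-off.

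| Exceptional fraction $\beta$ | $1/2$ | $1/10$ | $1/100$ | $1/1000$ | $\beta\to0$ |
|---|---|---|---|---|---|
| Ratio (rounded up) | 3.09 | 4.13 | 5.93 | 7.95 | $\ln(1/\beta)+o(1)$ |

A finite list of thresholds chosen by an adversary may lie entirely in the exceptional set. Corollary 1 still applies to it. The guarantees of Theorem 2 apply once the list is randomly shifted. If $T_i=(i-u)\Lambda/k$ with one uniform $u\in[0,1)$, the expected fraction of the $k$ thresholds violating part (b) is at most $\beta_s+\epsilon$.

The proof of part (b) uses only the prefixes of one greedy run. Thus the idea of Pham et al. [2], to extend the solution for a smaller threshold to a larger one, suffices for the optimal trade-off.

Submodularity cannot simply be dropped from Theorem 1. Given a graph with at least one edge, let a seed activate each vertex independently with probability $1/2$, and let $f_z$ be the indicator of being a vertex cover. These functions are monotone, and $h$ is the fraction of vertex subsets that are covers. This quantity has no FPRAS unless NP = RP [22].

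## 5. Conclusions and Future Work

In every submodular threshold model given by value oracles, the benefit function can be estimated with relative error in polynomial time. All benefit thresholds can then be met, and most of them at a constant cost ratio. Up to the cost of one seed, the optimal trade-off between the ratio and the exceptional fraction is the curve (1), unless NP = RP.

Two questions remain. For arbitrary costs and no additive term, our upper and lower bounds on the ratio differ by an additive constant, and we do not know whether the curve (1) is attainable. Also, the running time in Theorem 1 is a polynomial of high degree, so a practical version would need a faster way to compute and use the guide.

## References

1. Kempe, D.; Kleinberg, J.; Tardos, É. Maximizing the spread of influence through a social network. *Theory Comput.* **2015**, *11*, 105–147.
2. Pham, P.N.H.; Nguyen, B.-N.T.; Co, Q.T.N.; Snášel, V. Multiple Benefit Thresholds problem in online social networks: An algorithmic approach. *Mathematics* **2022**, *10*, 876.
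3. Mossel, E.; Roch, S. Submodularity of influence in social networks: From local to global. *SIAM J. Comput.* **2010**, *39*, 2176–2188.
4. Chen, W.; Wang, C.; Wang, Y. Scalable influence maximization for prevalent viral marketing in large-scale social networks. In Proceedings of KDD, 2010; pp. 1029–1038.
5. Borgs, C.; Brautbar, M.; Chayes, J.; Lucier, B. Maximizing social influence in nearly optimal time. In Proceedings of SODA, 2014; pp. 946–957.
6. Nguyen, H.T.; Thai, M.T.; Dinh, T.N. A billion-scale approximation algorithm for maximizing benefit in viral marketing. *IEEE/ACM Trans. Netw.* **2017**, *25*, 2419–2429.
7. Feng, W.; Guo, H. An FPRAS for two terminal reliability in directed acyclic graphs. In Proceedings of ICALP, 2024.
8. Feng, W.; Fu, Y.; Guo, H. Approximating two-terminal network reliability. *arXiv* **2026**, arXiv:2608.02523.
9. Kahn, H.; Harris, T.E. Estimation of particle transmission by random sampling. *Natl. Bur. Stand. Appl. Math. Ser.* **1951**, *12*, 27–30.
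10. Aldous, D.; Vazirani, U. "Go with the winners" algorithms. In Proceedings of FOCS, 1994; pp. 492–501.
11. Jerrum, M.; Sinclair, A.; Vigoda, E. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM* **2004**, *51*, 671–697.
12. Wolsey, L.A. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica* **1982**, *2*, 385–393.
13. Goyal, A.; Bonchi, F.; Lakshmanan, L.V.S.; Venkatasubramanian, S. On minimizing budget and time in influence propagation over social networks. *Soc. Netw. Anal. Min.* **2013**, *3*, 179–192.
14. Han, K.; He, Y.; Xiao, X.; Tang, S.; Xu, J.; Huang, L. Cost-effective seed selection in online social networks. *arXiv* **2017**, arXiv:1711.10665.
15. Zhang, P.; Chen, W.; Sun, X.; Wang, Y.; Zhang, J. Minimizing seed set selection with probabilistic coverage guarantee in a social network. In Proceedings of KDD, 2014.
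16. Feige, U. A threshold of ln n for approximating set cover. *J. ACM* **1998**, *45*, 634–652.
17. Rubinstein, A.; Zhao, J. Budget-smoothed analysis for submodular maximization. *arXiv* **2021**, arXiv:2102.05782.
18. Feige, U.; Lovász, L.; Tetali, P. Approximating min sum set cover. *Algorithmica* **2004**, *40*, 219–234.
19. Bansal, N.; Batra, J.; Farhadi, M.; Tetali, P. Improved approximations for min sum vertex cover and generalized min sum set cover. *arXiv* **2020**, arXiv:2007.09172.
20. Harris, T.E. A lower bound for the critical probability in a certain percolation process. *Proc. Camb. Philos. Soc.* **1960**, *56*, 13–20.
21. Riesz, F. Sur un théorème de maximum de MM. Hardy et Littlewood. *J. Lond. Math. Soc.* **1932**, *7*, 10–13.
22. Dyer, M.; Frieze, A.; Jerrum, M. On counting independent sets in sparse graphs. *SIAM J. Comput.* **2002**, *31*, 1527–1541.
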